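# A Short Proof of the Reduction from Linear Contextual Bandit Lower Bounds to Estimation Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear contextual bandit algorithm induces an estimator, namely the linear rule that agrees with it most often. He, Zhang and Zhang (2022) proved that, under normal contexts, the regret of the algorithm dominates the error of this estimator. We reprove their theorem with three one-line inequalities. The proof has no threshold to tune and no estimate for the normal measure of a truncated wedge. It keeps their estimator, covers every algorithm, parameter, dimension and covariance, and gives the explicit constant $1/63$. The argument extends to truncated contexts, mixtures and $K$ arms.

## 1. Introduction

In a linear contextual bandit problem, the mean reward of an arm is the inner product of its context with an unknown parameter. A decision maker who estimates the parameter well can therefore keep the regret small. The main theorem of He et al. (2022, Theorem 3.2) is a converse: any algorithm with small regret yields a good estimate of the direction of the parameter. Lower bounds from estimation theory thereby become lower bounds on regret.

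In this paper, we give a simpler proof of that theorem. Fix a period and a history, and normalize the covariance and the parameter. Let $u$ be the true direction, $v$ the induced estimate, and $p$ the probability that the algorithm pulls the wrong arm. The proof is the chain

$$
\frac{\|u-v\|_2^2}{\pi^2}\;\le\;P(u\text{ and }v\text{ prefer different arms})^2\;\le\;4p^2\;\le\;8\sqrt{2/\pi}\cdot\text{expected regret}.
$$

The first inequality says that a chord is no longer than its arc. The second is a union bound. The third comes from playing the period twice and charging a double mistake to the play with the larger reward gap.

The complete argument consists of the first two proofs in the Appendix, which quote no result from the literature. The remaining proofs concern extensions.

### 1.1. Related Work

**The Reduction.** The estimator, the theorem and the variants treated below are due to He et al. (2022). Their proof shows that the algorithm errs on at least half of the wedge where $u$ and $v$ disagree, and then removes the part of this wedge where the reward gap is below a threshold. Huang et al. (2023) use a reduction of this kind for private federated bandits. A journal version (He et al., *Management Science*) announces the reduction under mild conditions. Its full text was not available to us, so our comparison does not cover its proofs.

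**Bayes-Optimal Policies.** Another route from regret to estimation replaces the algorithm by the Bayes rule for a prior (Goldenshluger & Zeevi, 2013; Liu & Song, 2025). This gives bounds averaged over the prior. It does not give a bound at each parameter in terms of the algorithm's own estimator, and the posterior mean need not belong to a prescribed class of estimators.

**Margin Inequalities.** That a margin condition makes excess risk dominate a power of the error probability is due to Tsybakov (2004). Our Lemma 3.1 is the linear case of this inequality. The usual proof splits at a well-chosen threshold; see Pentacaput (2011, Proposition 1). We use the standard device of an independent copy instead. The factor of two lost in replacing a rule by its nearest neighbor in a class is the familiar minimum-distance argument (Tsybakov, 2009, Chapter 2).

**Angles and Moments.** The formula for the probability that two halfspaces disagree goes back to Sheppard (1899); see also Goemans & Williamson (1995). It appears in the original proof as well. Section 3.3 uses the Gaussian analogue of the parameters of Chow (1961), and the fact that regret on a sphere is a squared distance (Rusmevichientong & Tsitsiklis, 2010).

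These tools are all classical. Our contribution is the short proof assembled from them.

### 1.2. Comparison

Table 1 compares the two proofs. The saving comes from forgetting *where* the algorithm errs. If $u$ and $v$ form an angle $\beta$, only gaps of order $\beta$ matter. The set of all contexts with such gaps already has probability of order $\beta$, so there is no need to intersect it with the wedge.

| Step | He et al. (2022) | This paper |
|---|---|---|
| Using optimality of the estimator | Expansion into indicators with a threshold (their Lemma 3.1) | A union bound |
| Controlling small gaps | Covering a truncated wedge by a cone and a sector (their Lemma A.1) | One exchange of two independent copies |
| Acute and obtuse angles | Separate estimates | Treated together |
| Parameters to tune | Threshold $h$ and angle divisor $k$ | None |
| Constant | Unspecified | $1/63$ |

*Table 1. The two proofs of Theorem 3.2.*

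Importing the usual proof of the margin inequality would also avoid the wedge. That would still leave a threshold to tune, and it would lose a factor of two.

## 2. A Generic Formulation

We use the model and notation of He et al. (2022). An instance consists of a parameter $\theta^*\in\Theta^*\subseteq\mathbb R^d$ and a distribution $F$. In period $t$, contexts $X_t=(x_{t1},\dots,x_{tK})$ are drawn from $F$, independently of the available history $\mathcal H_t$. An algorithm $\pi\in\Pi$ chooses an arm $a_t^\pi$, possibly at random, on the basis of $(X_t,\mathcal H_t)$. The mean reward of arm $a$ is $x_{ta}^\top\theta^*$. The regret in period $t$ and the worst-case cumulative regret are

$$
R_t^\pi(\theta^*,F)=\max_a x_{ta}^\top\theta^*-x_{ta_t^\pi}^\top\theta^*,
\qquad
R_{[T]}^\pi(\Theta^*,\{F\})=\sup_{\theta^*\in\Theta^*}\sum_{t=1}^T E[R_t^\pi(\theta^*,F)].
$$

Nothing further is assumed about $\Theta^*$, $\mathcal H_t$ or $\Pi$, so sparsity, batch and privacy constraints are all allowed. We write $P_t$ and $E_t$ for probability and expectation given $\mathcal H_t$. In numerical expressions, $\pi$ is the usual constant.

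For positive-definite $\Sigma$, let $\|\theta\|_\Sigma=\sqrt{\theta^\top\Sigma\theta}$. The error of a nonzero estimator $\theta_t$ is

$$
L_\Sigma(\theta^*,\theta_t)=E\left\|\frac{\theta^*}{\|\theta^*\|_\Sigma}-\frac{\theta_t}{\|\theta_t\|_\Sigma}\right\|_\Sigma^2 .
$$

We write $L$ when $\Sigma$ is the identity. The product $\|\theta^*\|_\Sigma L_\Sigma(\theta^*,\theta_t)$ is read as $0$ when $\theta^*=0$.

## 3. A Generic Lower Bound

Section 3.1 contains the main theorem and its two-armed variants. Section 3.2 treats $K$ arms, and Section 3.3 examines tightness. All proofs are in the Appendix.

### 3.1. The 2-Armed Problems

Let $z_t=x_{t1}-x_{t2}$. A vector $\theta$ *prefers* arm 1 if $z_t^\top\theta>0$, and arm 2 otherwise. The *induced estimator* $\theta_t^\pi$ is any measurable choice of a maximizer, over $\theta\ne0$, of

$$
P_t(a_t^\pi=1,\ z_t^\top\theta>0)+P_t(a_t^\pi=2,\ z_t^\top\theta\le0). \tag{1}
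$$

Equivalently, it minimizes the probability that its preferred arm differs from $a_t^\pi$. For nondegenerate normal or truncated normal $z_t$, the maximum is attained, because (1) is scale-invariant and continuous on the unit sphere.

Our only lemma converts the probability of a mistake into its cost. We will take $Y$ to be the normalized reward gap and $A$ the event of a mistake.

**Lemma 3.1.** *Let $Y\ge0$ be a random variable with $P(Y\le y)\le\kappa y$ for all $y\ge0$. Then every event $A$ satisfies*

$$
P(A)^2\le2\kappa\,E[Y1_A].
$$

#### 3.1.1. When $z_t$ is (Truncated) Normal

The following is Theorem 3.2 of He et al. (2022), with an explicit constant.

**Theorem 3.2.** *Let $z_t\sim\mathcal N(0,\Sigma)$ with $\Sigma$ positive-definite. For every algorithm $\pi\in\Pi$, period $t$ and parameter $\theta^*$,*

$$
E[R_t^\pi(\theta^*,F)]\ge\frac1{63}\,\|\theta^*\|_\Sigma\,L_\Sigma(\theta^*,\theta_t^\pi). \tag{2}
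$$

*Consequently, for every prior $\nu$ on $\Theta^*$ and all classes of estimators $\hat\Theta_t\supseteq\{\theta_t^\pi:\pi\in\Pi\}$,*

$$
R_{[T]}^\pi(\Theta^*,\{F\})\ge\frac1{63}\sum_{t=1}^T\inf_{\theta_t\in\hat\Theta_t}E_\nu\big[\|\theta^*\|_\Sigma\,L_\Sigma(\theta^*,\theta_t)\big]. \tag{3}
$$

Bounded contexts are handled by applying Lemma 3.1 a second time.

**Proposition 3.3.** *Let $\bar z\sim\mathcal N(0,\Sigma)$ with $\Sigma$ positive-definite, let $\|\cdot\|$ be any norm, and let $M>0$ satisfy $q:=1-E\|\bar z\|/M>0$. If $z_t$ has the law of $\bar z$ given $\|\bar z\|\le M$, then (2) and (3) hold with $q^4/128$ in place of $1/63$.*

For an $\ell^p$-ball with $p\ge2$, the condition $E\|\bar z\|_2\le M/2$ of He et al. (2022, Proposition 3.3) gives $q\ge1/2$.

For $p=1$, that Euclidean condition cannot give a dimension-free constant. Take $\Sigma=I_d$, $M=2\sqrt d$ and $\theta^*=e_1$. By symmetry of the coordinates, every algorithm has expected regret at most $M/d=2/\sqrt d$ per period. Yet the algorithm that always pulls the arm preferred by $-e_1$ has $L(\theta^*,\theta_t^\pi)=4$. This is why we measure $\bar z$ in the norm used for truncation.

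#### 3.1.2. When $z_t$ is a Mixture of (Truncated) Normal

Let $d\ge2$ and $J=\lfloor d/2\rfloor$, and write $\theta^i=(\theta_{2i-1},\theta_{2i})$ for $1\le i\le J$. Here (1) is maximized over vectors whose $J$ blocks are all nonzero, so that the errors below are defined.

**Corollary 3.4.** *Suppose that $z_t$ vanishes outside one uniformly chosen block, where it is $\mathcal N(0,\sigma^2I_2)$. Then*

$$
E[R_t^\pi(\theta^*,F)]\ge\frac{\sigma}{63J}\sum_{i=1}^J\|\theta^{*i}\|_2\,L\big(\theta^{*i},(\theta_t^\pi)^i\big).
$$

*If the block is truncated as in Proposition 3.3, the same holds with $q^4/128$ in place of $1/63$.*

In two dimensions, $\|x\|_p\le\sqrt2\|x\|_2$ for every $p\ge1$. The Euclidean condition therefore gives $q\ge1-1/\sqrt2$ for all these $\ell^p$-balls.

### 3.2. The $K$-Armed Problems

He et al. (2022), following Li et al. (2019), combine $N=\lfloor\log_2K\rfloor$ two-armed problems into one. Let $b_n(a)-1$ be the $n$th lowest binary digit of $a-1$, and set

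$$
\theta^*=(\theta^*(1),\dots,\theta^*(N),0),\qquad
x_{ta}=\big(x_{tb_1(a)}(1),\dots,x_{tb_N(a)}(N),0\big).
$$

Put $z_t(n)=x_{t1}(n)-x_{t2}(n)$. Let $\theta_t^\pi(n)$ maximize (1) with $(z_t(n),b_n(a_t^\pi))$ in place of $(z_t,a_t^\pi)$.

**Corollary 3.5.** *If each $z_t(n)\sim\mathcal N(0,\Sigma)$ with $\Sigma$ positive-definite, then*

$$
E[R_t^\pi(\theta^*,F)]\ge\frac1{63}\sum_{n=1}^N\|\theta^*(n)\|_\Sigma\,L_\Sigma\big(\theta^*(n),\theta_t^\pi(n)\big).
$$

Both corollaries yield cumulative bounds in the same way that (2) yields (3).

### 3.3. Comparing With an Upper Bound

For two arms and normal contexts, the regret of a greedy algorithm can be computed exactly.

**Proposition 3.6.** *In the setting of Theorem 3.2, suppose that the algorithm pulls the arm preferred by a nonzero estimator $\hat\theta_t$ determined by $\mathcal H_t$. Then*

$$
E[R_t^\pi(\theta^*,F)]=\frac1{\sqrt{8\pi}}\,\|\theta^*\|_\Sigma\,L_\Sigma(\theta^*,\hat\theta_t). \tag{4}
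$$

*For an arbitrary algorithm, there is a randomized estimator $\hat\theta_t$ based on $\mathcal H_t$ such that (4) holds for all $\theta^*$.*

The induced estimator of a greedy algorithm has the direction of $\hat\theta_t$. The best constant in (2) thus lies between $1/63$ and $1/\sqrt{8\pi}\approx1/5.01$. The randomized estimator in the second claim generally differs from $\theta_t^\pi$, so that claim does not replace Theorem 3.2.

## 4. Applications of the Generic Bound

Estimation lower bounds are usually stated for squared Euclidean loss. Suppose that $\Sigma=\sigma^2I_d$ and that $\nu$ is supported on the sphere of radius $r>0$. Rescale the estimators in $\hat\Theta_t$ to length $r$. Then (3) reads

$$
R_{[T]}^\pi(\Theta^*,\{F\})\ge\frac{\sigma}{63\,r}\sum_{t=1}^T\inf_{\theta_t\in\hat\Theta_t}E_\nu E\|\theta^*-\theta_t\|_2^2 .
$$

Corollaries 3.4 and 3.5 can be rewritten in the same way, block by block. These are the forms in which He et al. (2022, Section 4) apply the reduction to basic, batched, sparse and private problems. The estimation bounds they insert are separate results, which we do not revisit.

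## 5. Conclusion

The reduction from regret to estimation passes through a single number, the probability of pulling the wrong arm. Up to constants, this probability bounds the distance from the induced direction to the true one, and its square is bounded by the normalized regret. Treating these two comparisons separately removes the wedge estimate and both tuning parameters from the original proof.

## References

Chow, C. K. On the characterization of threshold functions. In *Symposium on Switching Circuit Theory and Logical Design*, pp. 34–38, 1961.

Goemans, M. X. and Williamson, D. P. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 42(6):1115–1145, 1995.

Goldenshluger, A. and Zeevi, A. A linear response bandit problem. *Stochastic Systems*, 3(1):230–261, 2013.

He, J., Zhang, J., and Zhang, R. Q. A reduction from linear contextual bandits lower bounds to estimations lower bounds. In *International Conference on Machine Learning*, PMLR 162:8660–8677, 2022.

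He, J., Zhang, J., and Zhang, R. Q. Estimation errors as regret lower bounds for linear contextual bandits. *Management Science*, doi:10.1287/mnsc.2023.02827.

Huang, R., Zhang, H., Melis, L., Shen, M., Hajzinia, M., and Yang, J. Federated linear contextual bandits with user-level differential privacy. arXiv:2306.05275, 2023.

Li, Y., Wang, Y., and Zhou, Y. Nearly minimax-optimal regret for linearly parameterized bandits. In *Conference on Learning Theory*, pp. 2173–2174, 2019.

Liu, J. and Song, Y. Minimax rate-optimal algorithms for high-dimensional stochastic linear bandits. arXiv:2505.17400, 2025.

Pentacaput, N. I. Optimal exponential bounds on the accuracy of classification. arXiv:1111.6160, 2011.

Rusmevichientong, P. and Tsitsiklis, J. N. Linearly parameterized bandits. *Mathematics of Operations Research*, 35(2):395–411, 2010.

Sheppard, W. F. On the application of the theory of error to cases of normal distribution and normal correlation. *Philosophical Transactions of the Royal Society A*, 192:101–167, 1899.

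Tsybakov, A. B. Optimal aggregation of classifiers in statistical learning. *Annals of Statistics*, 32(1):135–166, 2004.

Tsybakov, A. B. *Introduction to Nonparametric Estimation*. Springer, 2009.

## A. Appendix

The lemma follows by running the experiment twice and asking which run has the larger value of $Y$.

**Proof of Lemma 3.1.** Let $(Y',1_{A'})$ be an independent copy of $(Y,1_A)$. By symmetry, and then by conditioning on $(Y,1_A)$,

$$
P(A)^2=P(A\cap A')\le2P(A,\ Y'\le Y)\le2\kappa\,E[Y1_A].\qquad\square
$$

For the theorem, it remains to show that an inaccurate induced estimator forces frequent mistakes.

**Proof of Theorem 3.2.** We may assume $\theta^*\ne0$. Condition on $\mathcal H_t$ and put

$$
g=\Sigma^{-1/2}z_t,\qquad
u=\frac{\Sigma^{1/2}\theta^*}{\|\theta^*\|_\Sigma},\qquad
v=\frac{\Sigma^{1/2}\theta_t^\pi}{\|\theta_t^\pi\|_\Sigma}.
$$

Then $g$ is standard normal, and $u,v$ are fixed unit vectors at some angle $\beta\in[0,\pi]$. Let $a^*$ and $\hat a$ be the arms preferred by $\theta^*$ and $\theta_t^\pi$. With $A=\{a_t^\pi\ne a^*\}$ and $Y=|g^\top u|$, the regret is $\|\theta^*\|_\Sigma\,Y1_A$.

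The projection of $g$ on a plane containing $u$ and $v$ has a uniform direction, and the signs of $g^\top u$ and $g^\top v$ differ on two opposite sectors of angle $\beta$. Hence

$$
P_t(\hat a\ne a^*)=\beta/\pi\ge\|u-v\|_2/\pi. \tag{5}
$$

(If $d=1$, then $v=\pm u$ and (5) is immediate.) By (1), the algorithm disagrees with $\hat a$ no more often than with $a^*$, so

$$
P_t(\hat a\ne a^*)\le P_t(a_t^\pi\ne\hat a)+P_t(a_t^\pi\ne a^*)\le2P_t(A). \tag{6}
$$

The density of $Y$ is at most $\sqrt{2/\pi}$. Thus (5), (6) and Lemma 3.1 give

$$
\|u-v\|_2^2\le4\pi^2P_t(A)^2\le8\pi^2\sqrt{2/\pi}\;E_t[Y1_A]\le63\,E_t[Y1_A],
$$

where the last step uses $128\pi^3<63^2$. Since $E\|u-v\|_2^2=L_\Sigma(\theta^*,\theta_t^\pi)$, multiplying by $\|\theta^*\|_\Sigma$ and averaging over $\mathcal H_t$ proves (2).

For (3), bound the supremum over $\Theta^*$ from below by the average under $\nu$, apply (2) in each period, and use $\theta_t^\pi\in\hat\Theta_t$. $\square$

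This completes the proof of the main theorem. Under truncation, (6) is unchanged, but (5) needs a substitute because the truncating ball need not be rotation invariant.

**Proof of Proposition 3.3.** Condition on $\mathcal H_t$ and keep $u,v,\beta,a^*,\hat a,A,Y$ as above. Let $\bar g$ be a standard normal vector, and set

$$
B=\{x:\|\Sigma^{1/2}x\|\le M\},\qquad b=P(\bar g\in B),\qquad W=\{x:(x^\top u)(x^\top v)<0\}.
$$

Markov's inequality gives $b\ge q$. We claim that

$$
P(\bar g\in W\cap B)\ge q^2\beta/4. \tag{7}
$$

This is trivial if $v=u$, and it follows from $b\ge q$ if $v=-u$.

Otherwise, use signed polar coordinates in the plane of $u$ and $v$ to write $\bar g=\rho\omega+g_\perp$. Here $\omega$ is uniform on a unit half-circle, $g_\perp$ is the component orthogonal to the plane, and $\rho$ has density $\sqrt{\pi/2}\,|r|\phi(r)$ on $\mathbb R$, where $\phi$ is the standard normal density. The three are independent. Almost surely, the event $\bar g\in W$ is determined by $\omega$, and it has probability $\beta/\pi$.

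Fix $\omega$, take $\xi\sim\mathcal N(0,1)$ independent of $g_\perp$, and let $C=\{\xi\omega+g_\perp\in B\}$. Adding an independent standard normal component in the one missing direction turns $\xi\omega+g_\perp$ into a standard normal vector. Jensen's inequality therefore gives $E\|\Sigma^{1/2}(\xi\omega+g_\perp)\|\le E\|\bar z\|$, and Markov's inequality gives $P(C)\ge q$. By Lemma 3.1 applied to $|\xi|$,

$$
P(\bar g\in B\mid\omega)=\sqrt{\pi/2}\;E[|\xi|1_C]\ge\frac\pi4\,q^2 .
$$

Integrating over $\omega\in W$ proves (7).

Under the truncated law, (7) gives $P_t(\hat a\ne a^*)\ge q^2\|u-v\|_2/(4b)$. Also $P_t(Y\le y)\le y/b$. By (6) and Lemma 3.1,

$$
\frac{q^4\|u-v\|_2^2}{16b^2}\le4P_t(A)^2\le\frac8b\,E_t[Y1_A].
$$

Since $b\le1$, we obtain $E_t[Y1_A]\ge q^4\|u-v\|_2^2/128$, and we conclude as in Theorem 3.2. $\square$

The last two proofs allow any joint law of the context and the chosen arm, as long as the context has the stated marginal. They can therefore be applied one block at a time.

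**Proof of Corollary 3.4.** The objective (1) is the average over $i$ of the agreement probability given that block $i$ is chosen. The $i$th term depends only on $\theta^i$, so $(\theta_t^\pi)^i$ maximizes it. Condition on $\mathcal H_t$ and on the choice of block $i$, and apply the proof of Theorem 3.2, or of Proposition 3.3, with $\Sigma=\sigma^2I_2$. For this covariance, $\|\cdot\|_\Sigma=\sigma\|\cdot\|_2$ and $L_\Sigma=L$. Averaging over $i$ and $\mathcal H_t$ gives the result. $\square$

**Proof of Corollary 3.5.** Every pattern in $\{1,2\}^N$ equals $(b_1(a),\dots,b_N(a))$ for some arm $a$. The best arm is therefore best in every block, and the regret is the sum of the $N$ two-armed regrets. Apply the proof of Theorem 3.2 to each pair $(z_t(n),b_n(a_t^\pi))$ and add the bounds. $\square$

The exact formula rests on the fact that expected regret depends on the algorithm only through one first moment.

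**Proof of Proposition 3.6.** Assume $\theta^*\neq0$ and keep $g$ and $u$ from the proof of Theorem 3.2. Let $s=1$ if $a_t^\pi=1$ and $s=-1$ otherwise, and put $m=\sqrt{\pi/2}\,E_t[sg]$. The regret is $\frac12\|\theta^*\|_\Sigma(|g^\top u|-s\,g^\top u)$. For any random unit vector $w$ with $E_t[w]=m$, it follows that

$$
E_t[R_t^\pi(\theta^*,F)]=\frac{\|\theta^*\|_\Sigma}{\sqrt{2\pi}}\,(1-u^\top m)=\frac{\|\theta^*\|_\Sigma}{\sqrt{8\pi}}\,E_t\|u-w\|_2^2 .
$$

For a greedy algorithm, take $w=\Sigma^{1/2}\hat\theta_t/\|\hat\theta_t\|_\Sigma$. Then $s=\operatorname{sgn}(g^\top w)$ almost surely. The part of $g$ orthogonal to $w$ is centered and independent of $s$, so $m=w$ and (4) follows.

For an arbitrary algorithm, every unit vector $e$ satisfies $e^\top m\le\sqrt{\pi/2}\,E|e^\top g|=1$, so $\|m\|_2\le1$. Write $m=\|m\|_2\,e$ with $e$ a unit vector, taking $e=e_1$ if $m=0$. Let $w=\pm e$ with probabilities $(1\pm\|m\|_2)/2$, so that $E_t[w]=m$. The estimator $\hat\theta_t=\Sigma^{-1/2}w$ is constructed without knowledge of $\theta^*$ and satisfies (4). $\square$
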